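# HOW MUCH NOISE CAN A MARGIN VECTOR FIT?

Claude

*Autonomous unpublished manuscript*

Fisher-consistency describes the population minimizer of a margin-vector loss, but the empirical risk need not have a minimizer at all. We ask how many observations prevent a margin vector from fitting random labels. With $m$ equally likely classes, a fixed nowhere-zero margin vector gives a negative margin to at least $k=n/m$ of $n$ observations on average. We prove that searching over a model lowers this count by at most a constant multiple of $\sqrt{kD\log m}$, where $D$ is the VC dimension of the corresponding *binary* model. This rate, capped at $k$, is optimal for all $n$, $m$ and $D$. It follows that linear margin-vector estimators exist on every design in general position once $n$ is of order $mD\log m$, and that the logarithm cannot be removed. We also obtain order-optimal bounds for random Tverberg partitions.

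## 1. Introduction

Zou, Zhu and Hastie (2008) represent an $m$-class classifier by a margin vector $f=(f_1,\ldots,f_m)$ with $\sum_jf_j=0$, and fit it by minimizing

$$\mathrm{EMR}_n(f)=\frac1n\sum_{i=1}^n\phi(f_{y_i}(x_i)).\tag{1.1}$$

For a wide class of convex losses and positive class probabilities, they show that the population problem has a unique solution, which yields the Bayes rule. The empirical problem can behave very differently. If some member of a linear model gives every observation a positive margin, then scaling it drives the exponential and logit risks to zero, and no minimizer exists. This can happen without classifying the data correctly, since a positive margin only means that the true class scores above average. It is natural to ask how large a sample of pure noise can be fitted in this way.

For two classes and $D$ parameters the answer is about $2D$ [Cover (1965)]. Albert and Anderson (1984) and Candès and Sur (2020) developed the corresponding theory for logistic regression. For affine margin vectors on $\mathbb R^d$, positive margins are impossible exactly when the convex hulls of all $m$ classes have a common point, that is, when the labels form a Tverberg partition.

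Random Tverberg partitions were studied by Soberón (2018) and, for balanced distributions, by De Loera and Hogan (2020). For arbitrary points, $O(m^2d\log m)$ observations are known to suffice [Dutta and Pisula (2026), da Fonseca and Dutta (2026)]. Har-Peled and Zhou (2021) capture a common point with samples of size $O(d^2\log d)$, and a recent preprint [arXiv:2612.19446] uses Forster decompositions to do so with samples of size $O(d\log d)$.

We show that the worst-case order is $mD\log m$, with no factor $\log D$. This follows from a sharp bound on overfitting that holds at every sample size. The bound needs neither linearity nor any condition on the design, so it also covers tree ensembles and neural networks.

Section 2 recalls the binary case, and Section 3 defines the quantities we study. Section 4 states matching upper and lower bounds. Section 5 applies them to estimation, geometry and boosting. All proofs are in the Appendix.

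## 2. Review of the binary case

Throughout, $x_1,\ldots,x_n$ are fixed and the labels are independent. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Let $V$ be a $D$-dimensional space of real functions. The design is in *general position* if no nonzero $g\in V$ vanishes at $D$ design points. Cover (1965) showed that on such a design, fair random signs can be matched by some $g\in V$ with probability $P\{\mathrm{Bin}(n-1,1/2)\le D-1\}$. For any binary model of VC dimension $D$, the best fit to random signs makes at least $n/2-C\sqrt{nD}$ errors on average.

A margin vector with coordinates in $V$ has $(m-1)D$ parameters, and a random label may contradict it with probability only $1/m$. The binary argument therefore asks for about $m^2D$ observations. We shall see that most of these parameters are of no use for fitting noise.

## 3. Contrast dimension and optimism

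Let $m\ge2$, and let $\mathcal F$ be any nonempty family of margin vectors.

**Definition 1.** For $f\in\mathcal F$ and $\gamma\in\mathbb R^m$, let $s(f,\gamma)\in\{-1,1\}^n$ have $i$th entry $1$ exactly when $\sum_j\gamma_jf_j(x_i)>0$. The *contrast dimension* of $\mathcal F$ is the VC dimension of the set $\mathcal S$ of all these sign vectors. Put

$$N(f)=\#\{i:f_{y_i}(x_i)<0\},\qquad Z(f)=\#\{i:f(x_i)\ne0\}.$$

The *optimism* of $\mathcal F$ is

$$\Delta=\max_{f\in\mathcal F}\{Z(f)/m-N(f)\}.\tag{3.1}$$

**Remark 1.** A nonzero vector with zero sum has a negative coordinate. Under uniform labels, every fixed $f$ therefore has $EN(f)\ge Z(f)/m$. The optimism measures how far a search over $\mathcal F$ can get below this level. It is at most $k=n/m$, with equality whenever all margins can be made positive.

**Remark 2.** Write $\mathcal F(V)$ for the margin vectors with coordinates in $V$. Its contrast dimension is at most $\dim V$. For sums of trees with vector-valued leaves, or networks with a linear output layer, each contrast $\sum_j\gamma_jf_j$ is the same kind of model with one output. In these cases the contrast dimension is at most the VC dimension of the binary model, whatever the value of $m$.

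## 4. The order of the optimism

Our main result is the following.

**Theorem 1.** *Suppose that $\mathcal F$ has contrast dimension at most $D\ge1$ and that the labels are uniform on $\{1,\ldots,m\}$. Let $k=n/m$. Then*

$$E\Delta\le C\min\{k,\sqrt{kD\log m}\}.$$

*Moreover, for $0<\delta<1$, with probability at least $1-\delta$,*

$$N(f)\ge\frac{Z(f)}m-C\sqrt{k\{D\log m+\log(1/\delta)\}}\qquad\text{for all }f\in\mathcal F.\tag{4.1}$$

The proof observes the fitted $f$ through the signs of random Cauchy contrasts. Coordinates of relative size $2^{-r}$ can be located from about $2^r\log m$ contrasts. Charging each scale $r$ for all the information in its contrasts would lose a further logarithm. However, two independent batches of contrasts locate the same coordinates, so only the information *shared* by the batches needs to be paid for. These shared amounts telescope over the scales.

The bound is attained by polynomial models. We call $x_i=(2m)^{2i}\in\mathbb R$, together with the space $V$ of polynomials of degree less than $D$, the *geometric design*. It is in general position. It is a stretched moment curve, a familiar source of examples for Tverberg partitions [Bukh, Loh and Nivasch (2017), Pór (2018)].

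**Theorem 2.** *For all $n\ge1$, $m\ge2$ and $D\ge1$, the family $\mathcal F(V)$ on the geometric design with uniform labels satisfies*

$$E\Delta\ge c\min\{k,\sqrt{kD\log m}\}.$$

## 5. Consequences

### 5.1. Existence of the estimator

We now allow arbitrary conditional class probabilities and define the total overlap

$$\Omega=\sum_{i=1}^n\min_jp(y=j\mid x_i).$$

Uniform labels have $\Omega=n/m$. As in Theorem 1 of Zou, Zhu and Hastie (2008), let $\phi$ be nonnegative and twice differentiable, with $\phi'(0)<0$ and $\phi''>0$.

**Theorem 3.** *Let $\dim V=D$.*

(a) *Suppose that the design is in general position and $\Omega\ge CD\log m$. With probability at least $1-2e^{-c\Omega}$, the risk (1.1) has a unique minimizer in $\mathcal F(V)$, and this remains true after deleting or relabeling any set of at most $\Omega/2$ observations.*

(b) *Suppose that $\phi$ is strictly decreasing, the design is geometric, the labels are uniform and $n\le(1-\varepsilon)mD\log m$, where $0<\varepsilon<1$. With probability at least $1-2/(\varepsilon^2D\log^2m)$, the risk (1.1) has no minimizer in $\mathcal F(V)$.*

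Both parts apply to the exponential and logit losses. By comparison, the multinomial likelihood has a maximizer as soon as every two classes overlap. For uniform labels, Cover's formula and a union bound over pairs give this with high probability when $n\ge Cm(D+\log m)$. The exponential loss and the multinomial deviance have the same population minimizer. Yet for $D\ge\log m$, the former needs order $\log m$ times as many observations in the worst case before its estimator exists.

### 5.2. Random Tverberg partitions

**Corollary 1.** *Color any $n$ points of $\mathbb R^d$ independently and uniformly with $m$ colors. With probability at least $1-\delta$, the convex hulls of the color classes have a common point after the removal of any set of fewer than*

$$\frac nm-C\sqrt{\frac nm\{(d+1)\log m+\log(1/\delta)\}}$$

*points.*

Thus $mt+Cm(\sqrt{td\log m}+d\log m)$ points suffice for a random partition to tolerate $t$ removals with probability at least $1/2$. In the corresponding theorem of Soberón (2018), the term subtracted from $k=n/m$ is of order $m\sqrt{kd\log(nm)}$. Ours is of order $\sqrt{kd\log m}$. The construction proving Theorem 2, applied to the points $(x_i,\ldots,x_i^d)$, shows that this order is optimal in expectation for random partitions. For partitions chosen by discrepancy methods, with $m$ and $d$ fixed, see Lopez and Soberón (2026).

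### 5.3. Weak learners for AdaBoost.ML

AdaBoost.ML needs a base classifier $T$ with weighted accuracy above $1/m$. Suppose that all the indicators $\mathbf 1\{T(x)=j\}$ lie in a space $V$ of dimension $D$. For stumps on $d$ features with $b$ values each, $D\le1+d(b-1)$.

Take uniform labels and $n\ge CmD\log m$, and apply Corollary 1 to the values of a basis of $V$. With high probability there are probability weights under which every $g\in V$ has the same weighted sum over each class. Summing over $g=\mathbf 1\{T=j\}$ shows that every base classifier then has accuracy exactly $1/m$. So the weak learning requirement cannot hold for all weights.

## 6. Conclusion

In its ability to avoid negative margins, a margin-vector model has effective dimension at most of order $D\log m$, where $D$ is the dimension of one contrast, and polynomial models attain this order. This determines, up to absolute constants, both the worst-case optimism and the sample size at which linear estimators are guaranteed to exist. We have not found the leading constant of that sample size. Theorem 3 places it between $1-o(1)$ and $C$ as $mD\to\infty$.

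## APPENDIX: PROOFS

We use two standard facts about a set $\mathcal S\subset\{-1,1\}^n$ of VC dimension at most $D$. First, for any probability weights on the coordinates and $0<\eta\le1$, it contains an $\eta$-net in weighted Hamming distance with at most $(2/\eta)^{CD}$ elements [Dudley (1978), Haussler (1995)]. Second, let

$$\mathcal U=\{(1-32\cdot\mathbf 1\{s_i\ne s_i'\})_{i\le n}:s,s'\in\mathcal S\}.$$

Pairs of net points give nets for $\mathcal U$. Dudley's entropy integral [Vershynin (2018), Chapter 8], with weights proportional to $z_i^2$, then gives

$$E\max_{u\in\mathcal U}\Big|\sum_i\xi_iz_iu_i\Big|\le C\sqrt D\,\|z\|_2\tag{A.1}$$

for every $z\in\mathbb R^n$ and independent fair signs $\xi_i$.

### A.1. Cauchy contrasts

Cauchy projections and their signs were used by Indyk (2006) and by Li, Samorodnitsky and Hopcroft (2013). Recovering a vector from its correlations with sign measurements follows Plan and Vershynin (2013).

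Let $\gamma_1,\ldots,\gamma_m$ be independent standard Cauchy variables, and let $E_\gamma$ denote integration over $\gamma$ alone. Put $\rho_r=\cot(\pi2^{-r-1})$, so that $P(|\gamma_j|>\rho_r)=2^{-r}$. The event

$$A_{jr}=\{\rho_{r-1}<|\gamma_j|\le\rho_r\}$$

has probability $2^{-r}$. The scale $r$ will always range over $5\le r\le R=\lfloor\log_2(32m)\rfloor$. Set $c_r=2^{4-r}$ for $r<R$ and $c_R=2^{5-R}$. Then

$$c_r\le32\cdot2^{-r},\qquad\sum_{r\ge r_0}c_r=2^{5-r_0}\quad(5\le r_0\le R),\qquad\sum_rc_r=1.$$

**Lemma 1.** *Let $v\in\mathbb R^m$ have zero sum. Let $\sigma(\gamma)=1$ if $\langle\gamma,v\rangle>0$ and $\sigma(\gamma)=-1$ otherwise, and put $\theta_{jr}=E_\gamma[\operatorname{sign}(\gamma_j)\sigma\mid A_{jr}]$.*

(a) *If $v_j\ge0$, then $\theta_{jr}\ge0$.*

(b) *If $v\ne0$, then $\sum_{j,r}c_r\mathbf 1\{\theta_{jr}\le-1/2\}\ge1$.*

(c) *Every bounded measurable $g$ satisfies $\sum_{j,r}2^{-r}(E_\gamma[\operatorname{sign}(\gamma_j)g\mid A_{jr}])^2\le E_\gamma g^2$.*

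*Proof.* If $v=0$, every $\theta_{jr}$ is zero. Otherwise scale $v$ so that $\|v\|_1=1$. Its negative coordinates then sum to $-1/2$, and all $|v_j|\le1/2$. Since $\sum_{l\ne j}\gamma_lv_l$ is Cauchy with scale $1-|v_j|$,

$$\theta_{jr}=E_\gamma\Big[\frac2\pi\arctan\frac{|\gamma_j|v_j}{1-|v_j|}\ \Big|\ A_{jr}\Big].$$

This proves (a). Because $\rho_{r-1}\ge2^{r-2}$, it also shows that $\theta_{jr}\le-1/2$ whenever $v_j\le-2^{2-r}$.

Consider the indices with $v_j\le-1/(4m)$. Their values $|v_j|$ sum to at least $1/4$. For each of them, let $r_j$ be the least $r\ge5$ with $2^{2-r}\le|v_j|$. Then $r_j\le R$, and $j$ contributes at least $2^{5-r_j}$ to the sum in (b). This contribution is $1$ if $r_j=5$ and exceeds $4|v_j|$ otherwise, which proves (b).

Part (c) is Bessel's inequality for the orthonormal functions $2^{r/2}\operatorname{sign}(\gamma_j)\mathbf 1_{A_{jr}}$. $\square$

### A.2. Estimates that reveal little about the labels

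Let the label vector $y$ have an arbitrary law $Q$, and let $K$ be the Kullback–Leibler divergence of $Q$ from the uniform law $P_0$. For each $y$, fix a maximizer $f$ of (3.1). Write

$$\sigma(\gamma)=s(f,\gamma),\qquad\theta_{ijr}=E_\gamma[\operatorname{sign}(\gamma_j)\sigma_i\mid A_{jr}].$$

For each integer $a\ge1$, fix a $256^{-a}$-net $\mathcal N_a\subset\mathcal S$ for the uniform weights, with $\log|\mathcal N_a|\le CaD$. Let $\tilde\sigma^a(\gamma)$ be the net point nearest to $\sigma(\gamma)$, with ties broken by a fixed rule. Define $\tilde\theta^a_{ijr}$ from $\tilde\sigma^a$ as $\theta_{ijr}$ is defined from $\sigma$. Put $\epsilon_a=2^{-a-5}$, and let $I(\cdot\,;\cdot)$ denote mutual information.

**Lemma 2.** *There are random matrices $\hat\theta^a_r=(\hat\theta^a_{ijr})_{i,j}$, conditionally independent over $(a,r)$ given $y$, such that*

$$P(|\hat\theta^a_{ijr}-\tilde\theta^a_{ijr}|>\epsilon_a)\le64^{-a}m^{-2}\qquad\text{for all }i,j,r,\tag{A.2}$$

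$$\sum_r2^{-r}I(y;\hat\theta^a_r)\le C\,8^aD\log m.\tag{A.3}$$

*Proof.* Fix $a$. Call a pair $(\gamma,\tilde\sigma^a(\gamma))$, with a fresh $\gamma$, a *sketch*. Given $y$, sketches are independent and identically distributed. Let $h(L)$ be the mutual information between $y$ and $L$ sketches. The Cauchy vectors are independent of $y$, so $h(L)\le L\log|\mathcal N_a|$.

Put $\ell=\lceil27\epsilon_a^{-2}\log(6m^264^a)\rceil\le Ca4^a\log m$ and $L_r=2^r\ell$. For a batch $Y=(\gamma^l,s^l)_{l\le L_r}$ of sketches, define

$$T_{ij}(Y)=\frac1\ell\sum_{l\le L_r}\operatorname{sign}(\gamma^l_j)\mathbf 1_{A_{jr}}(\gamma^l)s^l_i.$$

Given $y$, this has mean $\tilde\theta^a_{ijr}$. The summands are bounded by $1$, and their second moments sum to $\ell$. Bernstein's inequality gives

$$P(|T_{ij}(Y)-\tilde\theta^a_{ijr}|>\epsilon_a/3)\le2\exp(-\ell\epsilon_a^2/27).\tag{A.4}$$

Now draw $y^*$ from the conditional law of $y$ given $Y$, and generate a new batch $Y^*$ of $L_r$ sketches from $y^*$. Set $\hat\theta^a_r=T(Y^*)$. We use separate randomness for each $(a,r)$.

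Let $Y'$ be a second batch generated from $y$ itself. Then $(Y,Y^*)$ and $(Y,Y')$ have the same law. By (A.4), $|T_{ij}(Y^*)-T_{ij}(Y)|$ therefore exceeds $2\epsilon_a/3$ with probability at most $4\exp(-\ell\epsilon_a^2/27)$. A further use of (A.4) proves (A.2).

Since $y\to Y\to Y^*$ is a Markov chain,

$$I(y;\hat\theta^a_r)\le I(Y;Y^*)=I(Y;Y')=2h(L_r)-h(2L_r).$$

The last equality holds because $Y$ and $Y'$ are independent given $y$, so that $I(y;Y'\mid Y)=I(y;Y')-I(Y;Y')$. This quantity is the predictive information of Bialek, Nemenman and Tishby (2001). Multiplying by $2^{-r}$ produces a telescoping sum:

$$\sum_r2^{-r}I(y;\hat\theta^a_r)\le2\ell\sum_r\Big\{\frac{h(L_r)}{L_r}-\frac{h(L_{r+1})}{L_{r+1}}\Big\}\le2\ell\log|\mathcal N_a|\le Ca^24^aD\log m.$$

This proves (A.3). $\square$

### A.3. A deviation inequality

For $w\in\{-1,0,1\}^{n\times m}$, define

$$F_r(w,y)=E_\gamma\max_{u\in\mathcal U}\sum_{i,j}u_iw_{ij}\mathbf 1_{A_{jr}}\Big(\frac1m-\mathbf 1\{y_i=j\}\Big),\qquad v_r(w)=\frac{2^{-r}}m\sum_{i,j}|w_{ij}|.$$

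The function $F_r$ is subadditive in $w$. The next lemma uses the change-of-measure method of Russo and Zou (2016) and Xu and Raginsky (2017).

**Lemma 3.** *Let $w$ be random and jointly distributed with $y\sim Q$. Put $\bar v=Ev_r(w)$ and $J=2^{-r}\{K+I(y;w)\}$. Then*

$$EF_r(w,y)\le C\{\sqrt{\bar v(D+J)}+J\}.$$

*Proof.* First fix $w$ and let $y\sim P_0$. For fixed $\gamma$, the variables $z_i=w_{iy_i}\mathbf 1_{A_{y_ir}}$ are independent, and the sum defining $F_r$ is $\sum_iu_i(Ez_i-z_i)$. The average of $\|z\|_2^2$ over $y$ and $\gamma$ is $v_r(w)$. Symmetrization and (A.1) give $E_{P_0}F_r\le C\sqrt{Dv_r(w)}$.

Changing $y_i$ from $j$ to $j'$ changes $F_r$ by at most $31\cdot2^{-r}(|w_{ij}|+|w_{ij'}|)$. Hence the Doob martingale of $F_r$ has increments bounded by $62\cdot2^{-r}$, and their conditional variances sum to at most $C2^{-r}v_r(w)$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain, for $0<\lambda\le1/62$,

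$$E_{P_0}\exp\big[2^r\lambda\{F_r(w,y)-C\sqrt{Dv_r(w)}-C\lambda v_r(w)\}\big]\le1.$$

Now let $(y,w)$ have the given joint law. Its divergence from the product of $P_0$ and the law of $w$ is $K+I(y;w)$. The variational inequality $E_\nu G\le\mathrm{KL}(\nu\|\nu_0)+\log E_{\nu_0}e^G$ and Jensen's inequality yield

$$EF_r\le C\sqrt{D\bar v}+C\lambda\bar v+J/\lambda.$$

Optimizing over $0<\lambda\le1/62$ completes the proof. $\square$

### A.4. Proofs of the theorems

**Proof of Theorem 1.** Put $\Lambda=D\log m+K$. We show that, for every $Q$,

$$E_Q\Delta\le C\sqrt{k\Lambda}.\tag{A.5}$$

Taking $Q=P_0$ gives the bound in expectation. If $P_0(\Delta>t)>\delta$, take $Q=P_0(\cdot\mid\Delta>t)$. Then $K<\log(1/\delta)$ and $t<E_Q\Delta$, so (A.5) also gives (4.1).

Since $\Delta\le k$, we may assume $k>64\Lambda$. Choose the integer $q\ge1$ with

$$8^q\le\sqrt{k/\Lambda}<8^{q+1}.$$

*Step 1: inaccurate estimates are rare.* Let $\mu$ give mass $2^{-r}/m$ to each triple $(i,j,r)$. Its total mass is at most $n$. Let $B_a$ be the set of triples at which $|\hat\theta^a-\tilde\theta^a|>\epsilon_a$ or $|\tilde\theta^a-\theta|>\epsilon_a$. Lemma 1(c), applied to $\sigma_i-\tilde\sigma_i^a$ and summed over $i$, gives

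$$\int(\theta-\tilde\theta^a)^2\,d\mu\le4\cdot256^{-a}k.$$

Together with (A.2) and Markov's inequality, this implies

$$E\mu(B_a)\le C64^{-a}k.\tag{A.6}$$

Lemma 1(c), applied to $\sigma_i$, also gives

$$\sum_{j,r}2^{-r}\mathbf 1\{\theta_{ijr}\le-1/16\}\le256\qquad\text{for each }i.\tag{A.7}$$

*Step 2: a slowly changing sequence of sets.* Put $\alpha_a=3/8-2^{-a-2}$ and $\beta_a=1/8+2^{-a-2}$. Starting from $W_0=\varnothing$, define sets of triples by

$$W_a=\big(W_{a-1}\cup\{\hat\theta^a\le-\alpha_a\}\big)\cap\{\hat\theta^a\le-\beta_a\}.$$

Since $\alpha_a\ge\beta_a$, we have $\{\hat\theta^a\le-\alpha_a\}\subset W_a\subset\{\hat\theta^a\le-\beta_a\}$. Outside $B_a$, $|\hat\theta^a-\theta|\le2\epsilon_a\le1/32$. Therefore

$$\{\theta\le-1/2\}\setminus B_a\ \subset\ W_a\ \subset\ \{\theta\le-1/16\}\cup B_a.\tag{A.8}$$

For $a\ge2$, every triple outside $B_a\cup B_{a-1}$ satisfies

$$|\hat\theta^a-\hat\theta^{a-1}|\le6\epsilon_a<2^{-a-2}=\alpha_a-\alpha_{a-1}=\beta_{a-1}-\beta_a.$$

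Such a triple is neither added nor removed at stage $a$. By (A.6), and by (A.7) and (A.8) when $a=1$,

$$E\mu(W_a\mathbin\triangle W_{a-1})\le C64^{-a}k\qquad(a\ge1).\tag{A.9}$$

*Step 3: chaining.* We combine chaining with mutual information, as in Asadi, Abbe and Verdú (2018). Let $w_r^a$ be the indicator matrix of $\{(i,j):(i,j,r)\in W_a\}$. The increment $w_r^a-w_r^{a-1}$ is a function of $\hat\theta_r^1,\ldots,\hat\theta_r^a$, which are independent given $y$. Hence

$$I(y;w_r^a-w_r^{a-1})\le\sum_{b\le a}I(y;\hat\theta^b_r).$$

Apply Lemma 3 to each increment. For fixed $a$, the quantities $\bar v$ sum over $r$ to at most $C64^{-a}k$, by (A.9). The quantities $D+J$ sum to at most $C8^a\Lambda$, by (A.3) and $R\le C\log m$. Subadditivity, the bound $c_r2^r\le32$ and the Cauchy–Schwarz inequality give

$$E\sum_rc_r2^rF_r(w_r^q,y)\le C\sum_{a=1}^q\big(\sqrt{8^{-a}k\Lambda}+8^a\Lambda\big)\le C\sqrt{k\Lambda}.\tag{A.10}$$

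*Step 4: a statistic that counts negative margins.* Put

$$e_i(\gamma)=\mathbf 1\{\sigma_i(\gamma)\ne\tilde\sigma_i^q(\gamma)\},\qquad\tau_{ijr}=1-32E_\gamma[e_i\mid A_{jr}],$$

and define

$$H=\sum_{(i,j,r)\in W_q}c_r\tau_{ijr}\mathbf 1\{y_i=j\},\qquad\bar H=\frac1m\sum_{(i,j,r)\in W_q}c_r\tau_{ijr}.$$

The vector $(1-32e_i(\gamma))_i$ belongs to $\mathcal U$. Thus $\bar H-H\le\sum_rc_r2^rF_r(w_r^q,y)$, and (A.10) gives

$$E(\bar H-H)\le C\sqrt{k\Lambda}.\tag{A.11}$$

We next bound $H$ from above. We always have $\tau_{ijr}\le1-16|\theta_{ijr}-\tilde\theta^q_{ijr}|\le1$. Suppose that $(i,j,r)\in W_q$, that $f_j(x_i)\ge0$ and that $|\hat\theta^q_{ijr}-\tilde\theta^q_{ijr}|\le\epsilon_q$. Then $\tilde\theta^q_{ijr}\le-1/16$, while $\theta_{ijr}\ge0$ by Lemma 1(a). So $\tau_{ijr}\le0$. Using $\sum_rc_r=1$ and (A.2), we conclude that

$$EH\le EN(f)+nm\cdot64^{-q}m^{-2}=EN(f)+64^{-q}k.\tag{A.12}$$

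Finally we bound $\bar H$ from below. By Lemma 1(b) and (A.8),

$$\frac1m\sum_{W_q}c_r\ge\frac{Z(f)}m-32\mu(B_q).$$

Let $M_i(\gamma)=\sum_{j,r}\mathbf 1\{\theta_{ijr}\le-1/16\}\mathbf 1_{A_{jr}}$. For fixed $y$, this is a sum over $j$ of independent Bernoulli variables. Its mean is at most $256$ by (A.7), so $E_\gamma M_i^2\le257^2$. Also $\sum_ie_i\le256^{-q}n$ for every $\gamma$. By (A.8) and the Cauchy–Schwarz inequality,

$$\frac1m\sum_{W_q}c_rE_\gamma[e_i\mid A_{jr}]\le32\mu(B_q)+\frac{32}mE_\gamma\sum_ie_iM_i\le32\mu(B_q)+C16^{-q}k.$$

With (A.6), these two bounds give

$$E\bar H\ge EZ(f)/m-C16^{-q}k.\tag{A.13}$$

Since $16^{-q}k\le8^{-q}k\le8\sqrt{k\Lambda}$, inequalities (A.11)–(A.13) prove (A.5). $\square$

**Proof of Theorem 2.** Split $1,\ldots,n$ into at most $D$ consecutive blocks, and assign a label $j_b$ to block $b$. Let $i_b$ be the last index of that block. Define monomials

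$$g_1=1,\qquad g_{b+1}(x)=g_b(x)\,\frac{x}{2m\,x_{i_b}}.$$

At $x_i$, the ratio $g_{b+1}/g_b$ is at most $1/(2m)$ if $i\le i_b$, and at least $2m$ otherwise. On block $b$ we therefore have $\sum_{b'\ne b}g_{b'}\le2g_b/(2m-1)<g_b/(m-1)$. Set

$$f_j=\sum_bg_b\,(1-m\mathbf 1\{j=j_b\}).\tag{A.14}$$

Then $f\in\mathcal F(V)$. On block $b$, its coordinate $j_b$ is negative and all its other coordinates are positive.

Take $j_b$ to be a least frequent label in block $b$. If $n\le D$, singleton blocks give $\Delta=k$. Otherwise use $D$ blocks, each of size at least $n/(2D)$. It then suffices to show that the label counts $X_1,\ldots,X_m$ in a block of size $m\nu$ satisfy

$$E(\nu-\min_jX_j)\ge c\min\{\nu,\sqrt{\nu\log m}\}.\tag{A.15}$$

Let $\kappa=\min\{\nu/4,(\log m)/9\}$, and first suppose $\kappa\ge3$. A binomial variable with mean $\nu$ and success probability at most $1/2$ satisfies $P\{X\le(1-\varepsilon)\nu\}\ge e^{-9\varepsilon^2\nu}$ whenever $0<\varepsilon\le1/2$ and $\varepsilon^2\nu\ge3$ [Klein and Young (2015)]. Hence $P(X_j\le\nu-\sqrt{\kappa\nu})\ge1/m$. Multinomial counts are negatively associated [Joag-Dev and Proschan (1983)], so

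$$P(\min_jX_j>\nu-\sqrt{\kappa\nu})\le(1-1/m)^m\le1/e.$$

Since $\min_jX_j\le\nu$ always, (A.15) follows.

If $\kappa<3$, the minimum on the right of (A.15) is at most $6\min\{\nu,\sqrt\nu\}$. Let $v=\operatorname{Var}X_1\in[\nu/2,\nu]$. Then $E(X_1-\nu)^4\le v+3v^2$, and Hölder's inequality gives

$$E(\nu-\min_jX_j)\ge\tfrac12E|X_1-\nu|\ge\frac{v}{2\sqrt{1+3v}}\ge c\min\{\nu,\sqrt\nu\}.\qquad\square$$

**Proof of Theorem 3.** (a) Generate the labels in two stages. Mark observation $i$ with probability $m\min_jp(y=j\mid x_i)$. Give marked observations uniform labels, and draw the other labels from the residual distributions. Let $mk'$ be the number marked. By Chernoff's bound, $k'\ge0.9\,\Omega$ except with probability at most $e^{-m\Omega/200}$.

Condition on the marks and apply (4.1) to the marked observations, with $\delta=e^{-c\Omega}$. By general position, every nonzero $f\in\mathcal F(V)$ then satisfies

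$$N(f)\ge k'-D/m-C\sqrt{k'(D\log m+c\Omega)}>\Omega/2,$$

provided that $c$ is small enough and $\Omega/(D\log m)$ is large enough.

After at most $\Omega/2$ deletions or relabelings, every nonzero $f$ still has a negative margin. Fix a norm on $\mathcal F(V)$. By compactness of its unit sphere, there is $\rho>0$ such that $\min_if_{y_i}(x_i)\le-\rho\|f\|$ for all $f$. Since $\phi\ge0$ and $\phi(t)\ge\phi(0)+\phi'(0)t$, the risk tends to infinity with $\|f\|$ and attains its minimum. The linear map $f\mapsto(f_{y_i}(x_i))_i$ is injective, so the risk is strictly convex and the minimizer is unique.

(b) Extend the labels to an infinite independent sequence. Cut it greedily into maximal consecutive blocks, each missing some label. By symmetry among the labels, the block lengths are independent copies of $T-1$, where $T$ is the coupon collector's time for $m$ coupons. Each length has mean $m\sum_{j<m}1/j\ge m\log m$ and variance less than $2m^2$.

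By Chebyshev's inequality, the first $D$ blocks cover $1,\ldots,n$ with probability at least $1-2/(\varepsilon^2D\log^2m)$. In that event, let $j_b$ be a label missing from block $b$. The margin vector (A.14) then has all margins positive. Adding it to any candidate strictly lowers (1.1), so there is no minimizer. $\square$

**Proof of Corollary 1.** We use the dual form of the lifting of Sarkaria (1992). Let $V$ be the affine functions, and remove a set of $t<n$ points. By Gordan's alternative, one of two cases holds for the remaining points.

In the first case there are weights $w_i\ge0$, not all zero, with $\sum_iw_if_{y_i}(x_i)=0$ for every $f\in\mathcal F(V)$. Taking $f_j=g$, $f_l=-g$ and the other coordinates zero shows that $\sum_{i:y_i=j}w_ig(x_i)$ does not depend on $j$, for any $g\in V$. All classes thus have the same positive total weight and the same weighted mean, so their convex hulls meet.

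In the second case some $f\in\mathcal F(V)$ has positive margins at all remaining points. After adding a small constant margin vector, we may assume that $Z(f)=n$. Then $t\ge N(f)$, and (4.1) with $D=d+1$ rules this out for the stated range of $t$. $\square$
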